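# Constructing High-Dimensional Distributions with Given Marginals and Given Correlation: The Sharp Guaranteed Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix finitely many non-degenerate univariate marginals, and measure dependence by rank correlation or, if the variances are finite, by product-moment correlation. Let $\lambda_d$ be the supremum of the $\lambda$ such that every $d\times d$ correlation matrix with smallest eigenvalue at least $1-\lambda$ is attained by some random vector, however the marginals are assigned to its coordinates. We show that, as $d\to\infty$, $\lambda_d$ is asymptotically equal to the value of a one-dimensional optimization problem. That problem compares the marginals, in convex order, with a randomly scaled normal variable truncated at $\pm\sqrt{\ln d}$. Allowing only non-negative correlations does not change the asymptotics. In particular, $\lambda_d\sim 3/\ln d$ for rank correlation with continuous marginals, and $\lambda_d\sim\mu^2/(\sigma^2\ln d)$ for product-moment correlation with an unbounded count marginal having smallest value 0, mean $\mu$ and variance $\sigma^2$. The case of a fair coin shows that the Grothendieck constant of the complete graph is asymptotic to $\ln d$. In contrast, for a common discrete marginal, or for rank correlation with any common marginal, the range guaranteed by the Gaussian copula decays as a power of $d$. A sampler that solves no pairwise matching equations comes asymptotically within a factor $4\sqrt2$ of the optimum.

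**Keywords:** multivariate distribution; unbounded discrete distribution; rank correlation; Gaussian copula; convex order; Grothendieck inequality.

## 1 Introduction

A simulation input is often specified by univariate distribution functions $F_1,\ldots,F_d$ and a matrix of target correlations. The usual way to meet such a specification is the Gaussian-copula, or NORTA, construction (Cario and Nelson, 1997),

$$X_i=F_i^{-1}(\Phi(Z_i)),\quad i=1,\ldots,d,\qquad \mathbf Z\sim\mathcal N_{\mathbf R}, \tag{1}$$

where $\Phi$ is the standard normal distribution function and $\mathcal N_{\mathbf R}$ is the centered normal law with correlation matrix $\mathbf R$. Each entry of $\mathbf R$ is found by solving an equation for one pair of coordinates. Avramidis (2011) shows that this equation has a unique solution for arbitrary marginals whenever the target is in range. For rank correlation with unbounded discrete marginals, he also solves it to any prescribed accuracy.

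Solving all the pairwise equations does not yet give a random vector. The assembled matrix $\mathbf R$ may be indefinite although the target is attainable (Ghosh and Henderson, 2002), and experiments show that this becomes frequent as $d$ grows (Ghosh and Henderson, 2003). The target may also be unattainable by any method. We ask how much correlation can be prescribed freely in dimension $d$, and how much of it (1) delivers.

We measure this by the supremum $\lambda_d$ of the $\lambda$ for which

$$(1-\lambda)\mathbf I+\lambda\mathbf C \tag{2}$$

is attainable for every $d\times d$ correlation matrix $\mathbf C$. For $\lambda>0$, the matrices (2) are exactly the correlation matrices with smallest eigenvalue at least $1-\lambda$. We call $\lambda_d$ the *radius*.

Most earlier work concerns rank correlation with continuous marginals. There, $\lambda_d=1$ for $d\le9$ (Devroye and Letac, 2015), and $\lambda_d<1$ for $d\ge12$ (Wang et al., 2019) and for $d=10,11$ (Wang and Zhang, 2026). Wang and Zhang introduce the quantity $1-\lambda_d$ and prove that $\lambda_d\ge1/\binom d2$ and $\lambda_d\to0$.

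For a fair coin, $1/\lambda_d$ is the Grothendieck constant of the complete graph. This constant is $O(\ln d)$ (Nemirovski et al., 1999; Megretski, 2001; Charikar and Wirth, 2004) and $\Omega(\ln d)$ (Alon et al., 2006). The order $1/\ln d$ for bounded marginals can be deduced from these results. We have not found the leading constant in the literature, even for the coin, nor the order for general unbounded marginals.

Our main contribution, Theorem 2, determines $\lambda_d$ up to a factor $1+o(1)$ for any fixed finite family of non-degenerate marginals. The marginals may be discrete, continuous or mixed, and finite variances are needed only for product-moment correlation. The answer is the value of a one-dimensional problem involving a normal variable truncated at $\sqrt{\ln d}$. This point is smaller by a factor $\sqrt2$ than the typical maximum of $d$ independent normals. The matching upper bound holds for all joint distributions, and it uses only targets with non-negative entries.

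Our second contribution compares constructions. For a common marginal whose score (Section 2) is not normal, the radius of (1) has order $d^{-1/\nu}$ for an integer $\nu\ge2$. Algorithm 1 matches marginals and correlations exactly, and asymptotically it loses a factor of at most $4\sqrt2$ in the radius.

Several ingredients come from earlier work. Truncating or rescaling a normal vector is the method behind the $O(\ln d)$ bounds above. Averaging replicated coordinates to expose a low-rank structure is used by Wang and Zhang (2026). Passing from fair coins to general marginals appears in Huber and Marić (2015). Our limiting constant for marginals with two heavy tails is analogous to the Gaussian moment in the $L_p$ Grothendieck problem (Kindler et al., 2010).

Section 2 states the main result. Sections 3 and 4 prove the lower and upper bounds. Section 5 evaluates the radius for particular marginals and analyzes the Gaussian copula.

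## 2 General Marginals

Let $X$ have a non-degenerate distribution function $F$. Its *score* is $F(X)$ for rank correlation, as in Avramidis (2011), and $X$ for product-moment correlation. In the second case we assume a finite variance. Scores are always standardized to mean 0 and variance 1. Since $F^{-1}(F(X))=X$ almost surely, it suffices in both cases to construct a vector of scores.

Fix a family $\mathcal F=\{Y_1,\ldots,Y_K\}$ of scores. Let $\lambda_d$ be the supremum of the $\lambda\in[0,1]$ with the following property: for every assignment of laws from $\mathcal F$ to the $d$ coordinates and every correlation matrix $\mathbf C$, some vector with these marginals has correlation matrix (2). Define $\lambda_d^+\ge\lambda_d$ in the same way, using only $\mathbf C$ with non-negative entries. If the property holds for $\lambda$, it holds for smaller values, as one sees by averaging $\mathbf C$ with $\mathbf I$.

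We write $W\le_{\rm cx}Y$ if $\mathbb E\varphi(W)\le\mathbb E\varphi(Y)$ for all convex $\varphi$. For $0<u<1$, let $m_Y(u)$ be the average of the quantile function of $Y$ over $(1-u,1)$. For variables with mean zero, $W\le_{\rm cx}Y$ is equivalent to $\mathbb E(W-t)^+\le\mathbb E(Y-t)^+$ for all $t$, and also to $m_W\le m_Y$ (Shaked and Shanthikumar, 2007, Section 3.A).

When $\mathbb EY=0$, we have $\mathbb E(Y+t)^+=t+\mathbb E(-Y-t)^+$ and $(1-u)m_Y(1-u)=u\,m_{-Y}(u)$. Hence, for *symmetric* $W$, the relation $W\le_{\rm cx}Y$ is equivalent to each of

$$\mathbb E(W-t)^+\le\mathbb E(\pm Y-t)^+\quad\text{for } t\ge0 \text{ and both signs}, \tag{3}$$

$$m_W(u)\le m_{\pm Y}(u)\quad\text{for } 0<u\le1/2\text{ and both signs}. \tag{4}$$

In particular, if $W$ and $W'$ are symmetric and $|W|\le|W'|$, then $W\le_{\rm cx}W'$.

Let $Z$ be standard normal, put $\bar\Phi=1-\Phi$, and write $[z]_T=\max(-T,\min(z,T))$. A random variable $S\ge0$, taken independent of $Z$, is *feasible at $T$* if $S[Z]_T\le_{\rm cx}Y$ for every $Y\in\mathcal F$. Define

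$$\Lambda(T)=\sup\{\mathbb ES^2: S\text{ is feasible at }T\},\qquad 0<T\le\infty. \tag{5}$$

By (3), this is a linear program in the law of $S$. Put $w_Y=m_Y(1/2)=m_{-Y}(1/2)>0$, which is the mean absolute deviation of $Y$ about its median, and $w=\min_{Y\in\mathcal F}w_Y$.

**Lemma 1** *For finite $T$, the function $\Lambda(T)$ is non-increasing, $T^2\Lambda(T)$ is non-decreasing, and $\Lambda(T)\ge w^2/T^2$.*

*Proof.* For $T\le T'$ we have $|[Z]_T|\le|[Z]_{T'}|\le(T'/T)|[Z]_T|$, which gives both monotonicity claims. The constant $S=w/T$ satisfies (4), because $|S[Z]_T|\le w\le m_{\pm Y}(u)$ for $u\le1/2$. □

**Theorem 2** *Let $\mathcal F$ be a family of $K<\infty$ scores.*

*(i) For $d\ge2$,*
$$\lambda_d\ge\frac{\Lambda\big(\sqrt{2\ln(ed)}\big)}{2\sqrt2}.$$

*(ii) For $d\ge3$,*
$$\lambda_d\ge\frac{\Lambda\big(\sqrt{\ln d+2\ln\ln d}\big)}{1+80/\sqrt{\ln d}}.$$

*(iii) For $0<\gamma<1/8$ there is a $d_0$, depending only on $\gamma$ and $K$, such that for $d\ge d_0$,*
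$$\lambda_d^+\le\frac1{1-5\gamma}\left(\frac{\Lambda(\sqrt{\ln d})}{(1-4\gamma)(1-8\gamma)^2}+d^{-\gamma}\right).$$

*Consequently, for fixed $\mathcal F$ and $d\to\infty$,*

$$\lambda_d\sim\lambda_d^+\sim\Lambda\big(\sqrt{\ln d}\big). \tag{6}$$

Relation (6) follows from (ii), (iii) and Lemma 1. Indeed, the argument of $\Lambda$ in (ii) is asymptotic to $\sqrt{\ln d}$, the term $d^{-\gamma}$ is negligible against $w^2/\ln d$, and $\gamma$ is arbitrary. Lemma 1 also shows that the bound in (i) is at least $(1-o(1))\lambda_d/(4\sqrt2)$.

## 3 The Lower Bound

### 3.1 Preliminaries

The first step separates the marginals from the target matrix. We use the theorem of Strassen (1965): if $W\le_{\rm cx}Y$, then there is a Markov kernel that carries the law of $W$ to the law of $Y$ and has mean $x$ at almost every starting point $x$. Jourdain and Margheriti (2020) construct such kernels from the two quantile functions.

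**Lemma 3** *Let $\mathbf V$ be a random vector with $V_i\le_{\rm cx}[Z]_T$ for all $i$ and $\mathbb EV_iV_j=\theta C_{ij}$ for $i\ne j$. Let $S$ be feasible at $T$. Then (2) is attainable with $\lambda=\theta\,\mathbb ES^2$, for every assignment of marginals.*

*Proof.* Take $S$ independent of $\mathbf V$, and let $Y$ be the score assigned to coordinate $i$. Conditioning on $S$ gives $SV_i\le_{\rm cx}S[Z]_T\le_{\rm cx}Y$. Draw the coordinates $\hat Y_i$ from the corresponding kernels started at $SV_i$, independently given $(S,\mathbf V)$. Each has the required law. For $i\ne j$,

$$\mathbb E\hat Y_i\hat Y_j=\mathbb E[(SV_i)(SV_j)]=\theta\,\mathbb ES^2\,C_{ij}.\qquad\square$$

### 3.2 Sampling Algorithm

Truncating a normal vector perturbs its correlations. Algorithm 1 avoids this by oversampling large coordinates and then dividing by the square root of the likelihood ratio. Put $T_1=\sqrt{2\ln(ed)}$, and let $\mathbf c_j$ be column $j$ of $\mathbf C$.

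**Algorithm 1: Sample**

**Input:** A correlation matrix $\mathbf C$; the law of an $S$ feasible at $T_1$; for each marginal, a mean-preserving kernel from $S[Z]_{T_1}$ to its score.

**Output:** A vector of scores with correlation matrix (2), where $\lambda=\mathbb ES^2/(2\sqrt2)$.

1. Independently draw $J$ uniform on $\{1,\ldots,d\}$, $\mathbf Z'\sim\mathcal N_{\mathbf C}$, and a standard normal $\xi$. Set $\mathbf Z=\mathbf Z'+\xi\mathbf c_J$.
2. Set $D=d^{-1}\sum_j e^{Z_j^2/4}$, $\;W_i=Z_i/\sqrt{2D}$, and $A_i=\min\big(|Z_i|/(1+C_{iJ}^2)^{1/2},\,T_1\big)$.
3. Independently for each $i$, set $V_i=A_i$ with probability $(1+W_i/A_i)/2$, and $V_i=-A_i$ otherwise.
4. Draw $S$, and pass the numbers $SV_i$ independently through their kernels.

**Lemma 4** *Step 3 is well defined. Each $V_i$ has the law of $[Z]_{T_1}$, and $\mathbb EV_iV_j=C_{ij}/(2\sqrt2)$ for $i\ne j$.*

*Proof.* We have $D\ge\max(1,e^{x}/d)$, where $x=Z_i^2/4$. Thus $|W_i|\le|Z_i|/\sqrt2$, and

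$$W_i^2\le\frac{2x}{\max(1,e^x/d)}\le2(\ln d+1)=T_1^2.$$

So $|W_i|\le A_i$, and $A_i>0$ almost surely.

Given $J$, the variable $Z_i$ is centered normal with variance $1+C_{iJ}^2$. Hence $|V_i|=A_i$ has the law of $|[Z]_{T_1}|$. Replacing $\mathbf Z$ by $-\mathbf Z$ preserves $A_i$ and reverses $W_i$, so $V_i$ is symmetric.

Reweighting $\mathcal N_{\mathbf C}$ by the density $e^{z_j^2/4}/\sqrt2$ doubles the variance of coordinate $j$ and preserves the conditional law of the other coordinates. The result is the centered normal law with covariance $\mathbf C+\mathbf c_j\mathbf c_j^{\mathsf T}$. Averaging over $j$ shows that $\mathbf Z$ has density $D/\sqrt2$ with respect to $\mathcal N_{\mathbf C}$. For $i\ne j$, therefore,

$$\mathbb EV_iV_j=\mathbb EW_iW_j=\int\frac{z_iz_j}{2D}\,\frac{D}{\sqrt2}\,\mathrm d\mathcal N_{\mathbf C}=\frac{C_{ij}}{2\sqrt2}.\qquad\square$$

Lemmas 3 and 4 prove Theorem 2(i). The law of $S$ and the kernels do not depend on $\mathbf C$. After one factorization of $\mathbf C$, Steps 1 to 3 take $O(d^2)$ operations per vector.

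**Remark 5** For $S=w/T_1$, Step 4 has a closed form. Let $w_i$ be the value of $w_Y$ for coordinate $i$. Draw $U_i$ uniformly from $(1/2,1)$ with probability $(1+SV_i/w_i)/2$, and otherwise from $(0,1/2)$. Then set $X_i=F_i^{-1}(U_i)$. The score has conditional mean $\pm w_i$ on the two halves, so the output has the exact marginals and $\lambda=w^2/(4\sqrt2\ln(ed))$. This holds for any $d$ marginals and needs one number from each. For rank correlation with continuous marginals, $w^2=3/4$, so $\lambda_d\ge1/(8\ln(ed))$ for all $d\ge2$.

### 3.3 Reduction of the Truncation Point

At a truncation point slightly above $\sqrt{\ln d}$, about $\sqrt d$ coordinates may be cut. Outcomes in which more are cut are rare, and we discard them. On the other outcomes the truncation error is sparse, so its second-moment matrix has small operator norm. Such an error can be repaired by Lemma 4 at little cost.

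**Lemma 6** *Let $d\ge3$, $\delta=(\ln d)^{-1/2}$ and $T^2=\ln d+2\ln\ln d$. For every correlation matrix $\mathbf C$ there is a vector $\mathbf V$ with $V_i\le_{\rm cx}[Z]_T$ for all $i$ and*

$$\mathbb EV_iV_j=\frac{1+\delta}{1+56\sqrt2\,\delta}\,C_{ij},\qquad i\ne j.$$

*Proof.* Note that $\delta<1$ and $e^{-T^2/2}=\delta^2/\sqrt d$. The normal density $\phi$ satisfies $\phi(T+y)\le e^{-T^2/2}\phi(y)$ for $y\ge0$. Therefore

$$\mathbb P(|Z|>T)\le\delta^2/\sqrt d,\qquad \mathbb E(Z-[Z]_T)^2\le\delta^2/\sqrt d. \tag{7}$$

Let $\mathbf Z\sim\mathcal N_{\mathbf C}$, and let $\mathcal G$ be the event that at most $\sqrt d$ coordinates have $|Z_i|>T$. By (7) and Markov's inequality, $\mathbb P(\mathcal G^c)\le\delta^2$. Put

$$U_i=[Z_i]_T\,1_{\mathcal G},\qquad E_i=(Z_i-[Z_i]_T)\,1_{\mathcal G}.$$

The vector $\mathbf E$ has at most $\sqrt d$ non-zero entries. By Cauchy–Schwarz and (7), for every $\mathbf y\in\mathbb R^d$,

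$$\mathbb E\langle\mathbf y,\mathbf E\rangle^2\le\sqrt d\sum_iy_i^2\,\mathbb EE_i^2\le\delta^2|\mathbf y|^2. \tag{8}$$

Since $\mathbf U=\mathbf Z1_{\mathcal G}-\mathbf E$, we have

$$\langle\mathbf y,\mathbf U\rangle^2\le(1+\delta)\langle\mathbf y,\mathbf Z\rangle^2+(1+1/\delta)\langle\mathbf y,\mathbf E\rangle^2.$$

Taking expectations and using (8) shows that

$$\mathbf B=(1+\delta)\mathbf C+2\delta\mathbf I-\mathbb E\,\mathbf U\mathbf U^{\mathsf T}$$

is positive semi-definite. Its diagonal is small, because

$$1-\mathbb EU_i^2\le\mathbb E[Z_i^21_{\mathcal G^c}]+2\,\mathbb E|Z_iE_i|\le\sqrt3\,\delta+2\delta$$

gives $B_{ii}\le7\delta$. Increasing the diagonal entries to $7\delta$ yields a correlation matrix $\mathbf C'$ with $B_{ij}=7\delta C'_{ij}$ for $i\ne j$.

Apply Lemma 4 to $\mathbf C'$, and let $\mathbf V'$ be one half of the resulting vector. Since $T_1\le2T$, we have $V_i'\le_{\rm cx}[Z]_T$. Moreover,

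$$\mathbb EV_i'V_j'=\frac{C'_{ij}}{8\sqrt2}=\frac{B_{ij}}{56\sqrt2\,\delta},\qquad i\ne j.$$

We also have $U_i\le_{\rm cx}[Z]_T$, because $U_i$ is symmetric and $|U_i|\le|[Z_i]_T|$.

Let $\mathbf V$ be the mixture of $\mathbf U$ and $\mathbf V'$ with weights proportional to $1$ and $56\sqrt2\,\delta$. Mixing preserves the convex-order bound. The formula for $\mathbb EV_iV_j$ follows from $\mathbb EU_iU_j+B_{ij}=(1+\delta)C_{ij}$. □

Since $56\sqrt2<80$, Lemmas 3 and 6 prove Theorem 2(ii). This construction, unlike Algorithm 1, requires the matrix $\mathbb E\,\mathbf U\mathbf U^{\mathsf T}$, for which we give no closed form.

## 4 The Upper Bound

### 4.1 Preliminaries

We build a target from somewhat fewer than $\sqrt d$ vectors, each repeated somewhat more than $\sqrt d$ times. Fix $0<\gamma<1/8$ and put

$$a=\gamma^3,\quad k=\lceil(\ln d)^2\rceil,\quad n=\lfloor d^{1/2-\gamma}\rfloor,\quad N=\Big\lfloor\frac d{2Kn}\Big\rfloor,\quad T^2=(1-4\gamma)\ln d.$$

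In this section, "large $d$" refers to a threshold that depends only on $\gamma$ and $K$. The vectors must look normal in every direction, up to level $T$.

**Lemma 7** *For large $d$ there are $\mathbf g_1,\ldots,\mathbf g_n\in\mathbb R^k$ such that, with $\mathbf v_i=\mathbf g_i/((1+\gamma)\sqrt k)$, the following hold.*

*(i) Each $|\mathbf v_i|\le1$. All coordinates of the $\mathbf v_i$ and all inner products $\langle\mathbf v_i,\mathbf v_j\rangle$ are at least $-a$.*

*(ii) For every unit vector $\mathbf x$ and every $s\in[0,T]$,*

$$\#\{i:\langle\mathbf g_i,\mathbf x\rangle\ge s-3\gamma\}\ge n\bar\Phi(s). \tag{9}$$

*Proof.* Take the $\mathbf g_i$ to be independent standard normal vectors.

Part (i). Gaussian concentration gives $\mathbb P(|\mathbf v_i|>1)\le e^{-\gamma^2k/2}$. For a fixed $\mathbf y$ with $|\mathbf y|\le1$, we have $\mathbb P(\langle\mathbf v_i,\mathbf y\rangle<-a)\le e^{-a^2k/2}$. Apply this with $\mathbf y$ a basis vector and, conditionally, with $\mathbf y=\mathbf v_j$ for $j\ne i$. There are $O(d)$ events in all and $k\ge(\ln d)^2$, so (i) holds with probability tending to one.

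Part (ii). Take a net of the unit sphere with radius $\gamma/(2\sqrt k)$ and at most $(1+4\sqrt k/\gamma)^k$ points. Fix a net point $\mathbf x'$ and a multiple $s'$ of $\gamma$ in $[0,T]$. The number of $i$ with $\langle\mathbf g_i,\mathbf x'\rangle\ge s'-\gamma$ is binomial with mean $n\bar\Phi(s'-\gamma)$.

By log-concavity of $\bar\Phi$, this mean is at least $2\Phi(\gamma)\,n\bar\Phi(s')$, and $2\Phi(\gamma)>1$. Chernoff's bound shows that the number falls below $n\bar\Phi(s')$ with probability at most $\exp(-c_\gamma n\bar\Phi(T))$, where $c_\gamma>0$. For large $d$, we have $n\bar\Phi(T)\ge d^{\gamma/2}$, whereas the logarithm of the number of pairs $(\mathbf x',s')$ is $O(k\ln k)$. So, with probability tending to one, there is no shortfall for any pair.

Suppose that this event and (i) both occur. Given $\mathbf x$ and $s$, take the nearest net point $\mathbf x'$ and the multiple $s'$ of $\gamma$ with $s-\gamma<s'\le s$. Since $|\mathbf g_i|\le2\sqrt k$, we have $|\langle\mathbf g_i,\mathbf x-\mathbf x'\rangle|\le\gamma$, and (9) follows. □

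### 4.2 Bound on the Radius

We now show that any vector attaining a suitable target contains a feasible scale variable.

*Proof of Theorem 2(iii).* *The target.* Form groups of $N$ coordinates each, and attach to each group $\alpha$ a vector $\mathbf u_\alpha\in\mathbb R^k$ and a marginal:

- group $(i,\tau)$, for $i\le n$ and $\tau\le K$, has vector $\mathbf v_i$ and score $Y_\tau$;
- group $l$, for $1\le l\le k$, has the $l$-th basis vector and score $Y_1$;
- group $0$ has the zero vector and score $Y_1$.

For large $d$, this uses $(Kn+k+1)N\le d$ coordinates. The remaining coordinates get score $Y_1$ and zero target correlations.

For two distinct coordinates in groups $\alpha$ and $\beta$, possibly the same group, let the entry of $\mathbf C$ be

$$\frac{a+\langle\mathbf u_\alpha,\mathbf u_\beta\rangle}{1+a}.$$

These are inner products of vectors of length at most one. Hence setting the diagonal to one gives a correlation matrix. Its entries are non-negative by Lemma 7(i).

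*Group averages.* Suppose that (2) is attained, and let $\bar Y_\alpha$ be the average of the scores in group $\alpha$. For real coefficients $c_\alpha$,

$$\mathbb E\Big(\sum c_\alpha\bar Y_\alpha\Big)^2=\frac\lambda{1+a}\Big[a\Big(\sum c_\alpha\Big)^2+\Big|\sum c_\alpha\mathbf u_\alpha\Big|^2\Big]+\frac1N\sum\omega_\alpha c_\alpha^2, \tag{10}$$

where $\omega_\alpha=1-\lambda(a+|\mathbf u_\alpha|^2)/(1+a)\in[0,1]$. Define $\mathbf G\in\mathbb R^k$ by $G_l=\bar Y_l-\bar Y_0$, and put

$$S=\frac{|\mathbf G|}{(1+\gamma)\sqrt k},\qquad \Delta=\max_{i,\tau}\big|\bar Y_{i,\tau}-\langle\mathbf v_i,\mathbf G\rangle\big|.$$

By (10), $\mathbb EG_l^2\ge\lambda/(1+a)$. Thus

$$\mathbb ES^2\ge\lambda(1+\gamma)^{-3}\ge(1-3\gamma)\lambda. \tag{11}$$

For the combination $\bar Y_{i,\tau}-\bar Y_0-\langle\mathbf v_i,\mathbf G\rangle$, both terms in the bracket of (10) vanish, and $\sum c_\alpha^2\le2+(1+\sqrt k)^2\le6k$. Its second moment is therefore at most $6k/N$. Also, $\mathbb E\bar Y_0^2\le\lambda a+1/N$. Bounding the maximum of $Kn$ squares by their sum gives, for large $d$,

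$$\mathbb E\Delta^2\le2\lambda a+\frac{14kKn}{N}\le2\lambda\gamma^3+\gamma^2d^{-\gamma}, \tag{12}$$

because $n/N=O(Kd^{-2\gamma})$.

Put $S'=(1-8\gamma)\,S\,1\{\Delta\le\gamma S\}$. Since $S^21\{\Delta>\gamma S\}\le\Delta^2/\gamma^2$, the bounds (11) and (12) give

$$\mathbb ES'^2\ge(1-8\gamma)^2\big[(1-5\gamma)\lambda-d^{-\gamma}\big]. \tag{13}$$

*Feasibility of $S'$.* Fix $\tau$, a sign $\pm$, and $t\ge0$. We claim that, for every outcome,

$$\mathbb E_Z\big(S'[Z]_T-t\big)^+\le\frac1n\sum_{i=1}^n\big(\pm\bar Y_{i,\tau}-t\big)^+, \tag{14}$$

where $\mathbb E_Z$ integrates over an independent $Z$ only.

This is clear if $S'=0$. Otherwise put $\mathbf x=\pm\mathbf G/|\mathbf G|$, so that

$$\pm\bar Y_{i,\tau}\ge S\langle\mathbf g_i,\mathbf x\rangle-\gamma S\quad\text{for all } i.$$

Let $q(u)$ be the $\lceil nu\rceil$-th largest of the $n$ numbers $\pm\bar Y_{i,\tau}$. For $0<u\le1/2$, put $z(u)=\min(\bar\Phi^{-1}(u),T)$. Since $\bar\Phi(z(u))\ge u$, inequality (9) with $s=z(u)$ yields

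$$q(u)\ge S\,(z(u)-4\gamma).$$

The function $z$ is non-increasing. Its average over $(0,1/2]$ is $\mathbb E|[Z]_T|$, which exceeds $1/2$ once $T\ge1$. Hence $\int_0^uz\ge u/2$, and

$$\int_0^uq\ge(1-8\gamma)S\int_0^uz=S'\int_0^uz,\qquad 0\le u\le1/2.$$

Take $u=\mathbb P_Z(S'[Z]_T>t)\le1/2$. The left side of (14) equals $\int_0^u(S'z-t)$. This is at most $\int_0^u(q-t)\le\int_0^1(q-t)^+$, which is the right side. The claim is proved.

Each $\bar Y_{i,\tau}$ is an average of variables distributed as $Y_\tau$. Taking expectations in (14) and using convexity gives

$$\mathbb E\big(S'[Z]_T-t\big)^+\le\mathbb E(\pm Y_\tau-t)^+.$$

By (3), $S'$ is feasible at $T$. Lemma 1 now gives $\mathbb ES'^2\le\Lambda(T)\le\Lambda(\sqrt{\ln d})/(1-4\gamma)$. Combining this with (13) completes the proof. □

**Remark 8** The family must be held fixed in (6). Consider a Bernoulli($p$) marginal with $p\le1/(2d)$. Give probability $p^2(1+C_{ij})$ to the outcome with ones exactly at $i$ and $j$. Complete the marginals using outcomes with a single one, and put the remaining mass on the zero vector. This attains (2) with $\lambda=p/(1-p)$. That value is at least $\ln d$ times $\Lambda(\sqrt{\ln d})$, by the upper bound in the proof of Corollary 9 below.

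## 5 Particular Marginals and the Gaussian Copula

### 5.1 Scores Bounded on One Side

Let $b$ be the smallest distance from zero to an endpoint of the range of a score:

$$b=\min_{Y\in\mathcal F}\min(\operatorname{ess\,sup}Y,\,-\operatorname{ess\,inf}Y)\in(0,\infty].$$

It is finite for rank correlation, and whenever $\mathcal F$ contains a count marginal.

**Corollary 9** *If $\mathcal F$ is a fixed finite family and $b<\infty$, then $\lambda_d\sim\lambda_d^+\sim b^2/\ln d$.*

*Proof.* If $S$ is feasible at $T$, then (3) with $t=b$ forces $ST\le b$ almost surely. So $\Lambda(T)\le b^2/T^2$.

Conversely, fix $0<b'<b$ and take $S=b'/T$. The left side of (3) vanishes for $t\ge b'$. For $0\le t<b'$ it is at most $b'/T$, while the right side is at least $\mathbb E(\pm Y-b')^+>0$. Thus $S$ is feasible for large $T$, and $T^2\Lambda(T)\to b^2$. Now apply (6). □

Table 1 includes the three discrete families studied by Avramidis (2011). When several marginals are combined, the smallest constant applies. For rank correlation with continuous marginals, the shrinkage weight of Wang and Zhang (2026) is therefore $1-(3+o(1))/\ln d$.

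**Table 1:** The constant $b^2=\lim_{d\to\infty}\lambda_d\ln d$.

| Correlation | Marginal | $b^2$ |
|---|---|---|
| Rank | Continuous | $3$ |
| Rank | Discrete, mass $p_0$ at its smallest point; $\mu=\mathbb EF(X)$, $\sigma^2=\operatorname{Var}F(X)$ | $\min(\mu-p_0,\,1-\mu)^2/\sigma^2$ |
| Product-moment | Poisson with mean $\mu$ | $\mu$ |
| Product-moment | Negative binomial, masses $\binom{s+j-1}{j}p^s(1-p)^j$ | $s(1-p)$ |
| Product-moment | Discrete Pareto, masses $j^{-\alpha}/\zeta(\alpha)$, $\alpha>3$ | $\dfrac{(\zeta(\alpha-1)-\zeta(\alpha))^2}{\zeta(\alpha)\zeta(\alpha-2)-\zeta(\alpha-1)^2}$ |
| Either | Bernoulli($p$), $0<p\le1/2$ | $p/(1-p)$ |

The last row has a consequence outside simulation. The Grothendieck constant $\kappa_d$ of the complete graph is the smallest number such that

$$\sum_{i<j}A_{ij}\langle\mathbf u_i,\mathbf u_j\rangle\le\kappa_d\max_{\mathbf x\in\{-1,1\}^d}\sum_{i<j}A_{ij}x_ix_j$$

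for all real $A_{ij}$ and all unit vectors $\mathbf u_1,\ldots,\mathbf u_d$.

**Corollary 10** *As $d\to\infty$, $\kappa_d\sim\ln d$.*

*Proof.* The matrices attainable with fair $\pm1$ marginals form the convex hull of the matrices $\mathbf x\mathbf x^{\mathsf T}$ with $\mathbf x\in\{-1,1\}^d$, since a random global sign makes any marginals fair. The separation theorem gives $\kappa_d=1/\lambda_d$, and here $b=1$. □

### 5.2 Scores Unbounded on Both Sides

The radius stays bounded away from zero exactly when every tail is, on average, at least as heavy as some normal tail.

**Corollary 11** *For a fixed finite family $\mathcal F$, we have $\lambda_d\to\Lambda(\infty)$. The limit is positive if and only if*

$$\liminf_{u\to0}\frac{m_{\pm Y}(u)}{\sqrt{\ln(1/u)}}>0\quad\text{for every }Y\in\mathcal F\text{ and both signs}. \tag{15}$$

*Proof.* Clearly $\Lambda(T)\ge\Lambda(\infty)$. Choose $S_T$ feasible at $T\ge1$ with $\mathbb ES_T^2\ge\Lambda(T)-1/T$. Testing the convex order against $(y^2-c)^+$, for $c\ge0$, gives

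$$\mathbb P(|Z|\ge1)\,\mathbb E(S_T^2-c)^+\le\mathbb E(Y_1^2-c)^+.$$

So the $S_T^2$ are uniformly integrable. Along a subsequence, $S_T$ converges in law to some $S$ with $\mathbb ES^2=\lim_{T\to\infty}\Lambda(T)$. Condition (3) passes to the limit, so $S$ is feasible at every finite level. By monotone convergence it is feasible at $\infty$. Hence $\Lambda(T)\to\Lambda(\infty)$, and (6) gives the first claim.

For the second, recall that $m_Z(u)\sim\sqrt{2\ln(1/u)}$ as $u\to0$. Under (15), a small positive constant $S$ satisfies (4) with $W=SZ$. Conversely, suppose that $S$ is feasible at $\infty$ and $\mathbb P(S\ge s)=\pi>0$ for some $s>0$. Then $m_{\pm Y}(u)\ge m_{SZ}(u)\ge s\,m_Z(u/\pi)$ for $u<\pi/2$, which gives (15). □

### 5.3 The Gaussian Copula

Take one common marginal. Let $\lambda_d^{\rm G}$ be the radius when only vectors of the form (1) are allowed. The score of $F^{-1}(\Phi(Z))$ is $f(Z)$ for a non-decreasing function $f$. Let $a_1,a_2,\ldots$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $a_1=\mathbb E[Zf(Z)]>0$.

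A latent correlation $\rho$ produces the correlation $r(\rho)=\sum_{j\ge1}a_j^2\rho^j$ (Lancaster, 1957). This function is strictly increasing (Avramidis, 2011, Corollary 2). If the score is not normal, then $f$ is not linear. Let $\nu$ be the first index $j\ge2$ with $a_j\ne0$, and put $\beta=a_\nu^2/a_1^{2\nu+2}$.

**Proposition 12** *For a fixed common marginal with non-normal score and all sufficiently large $d$,*

$$\Big(\frac1{4\beta d}\Big)^{1/\nu}\le\lambda_d^{\rm G}\le\Big(\frac{12}{\beta d}\Big)^{1/\nu}.$$

*The upper bound holds even if only targets with non-negative entries are required.*

*Proof.* Near zero, the inverse of $r$ is $\psi(x)=x/a_1^2-\beta x^\nu+O(|x|^{\nu+1})$. For small $\lambda$, the only candidate latent matrix has $R_{ij}=\psi(\lambda C_{ij})$ for $i\ne j$.

For the lower bound, write

$$\mathbf R=(1-\lambda/a_1^2)\mathbf I+(\lambda/a_1^2)\mathbf C+\mathbf H,$$

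where $\mathbf H$ has zero diagonal and $|H_{ij}|\le2\beta\lambda^\nu$ for small $\lambda$. If $\lambda^\nu=1/(4\beta d)$ and $d$ is large, then $\lambda/a_1^2\le1/2$ and $\mathbf H$ has operator norm at most $1/2$. So $\mathbf R$ is positive semi-definite.

For the upper bound, arrange four groups of $n=\lfloor d/4\rfloor$ coordinates in a cycle. Let $C_{ij}$ be $1$ within a group, $1/2$ between adjacent groups, and $0$ between opposite groups. These entries have the form $(1+\cos(\theta_i-\theta_j))/2$, so they define a correlation matrix. Any remaining coordinates are uncorrelated with the rest.

Let $\mathbf x$ equal $1,-1,1,-1$ on the four groups and zero elsewhere. Then

$$\frac{\mathbf x^{\mathsf T}\mathbf R\mathbf x}{4n}=1+(n-1)\psi(\lambda)-2n\psi(\lambda/2)\le1-n\beta\lambda^\nu\big(1-2^{1-\nu}+O(\lambda)\big).$$

For $\lambda^\nu=12/(\beta d)$, the right side tends to $1-3(1-2^{1-\nu})\le-1/2$. So $\mathbf R$ is not positive semi-definite for large $d$. □

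For rank correlation with continuous marginals, $\psi(x)=2\sin(\pi x/6)$ (Kruskal, 1958), so $\nu=3$. The Gaussian copula then guarantees a radius of order $d^{-1/3}$, against the optimal $3/\ln d$.

For a discrete Pareto marginal with $\alpha\ge2$, or $\alpha>3$ in the product-moment case, the smallest point has mass above $1/2$. Thus $f$ has its jumps $h_i>0$ at points $z_i>0$, and $\sqrt2\,a_2=\sum_ih_iz_i\phi(z_i)>0$. Here $\nu=2$, and the Gaussian copula guarantees a radius of order $d^{-1/2}$.

## 6 Conclusion

For any fixed finite family of non-degenerate marginals, with finite variances in the product-moment case, we found the range of correlation matrices that is guaranteed in high dimension, up to a factor $1+o(1)$ in the radius. It is given by the one-dimensional problem (5) at the truncation point $\sqrt{\ln d}$. For counts and for ranks, the constant depends only on the standardized distance from the mean score to the nearer end of its range. For a common marginal with non-normal score, the Gaussian copula falls short by a power of $d$, up to a logarithmic factor, however accurately its pairwise equations are solved.

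The radius is a worst-case guarantee, and particular targets may be attainable far outside it. The error terms in Theorem 2 also decay slowly, so (6) is not a numerical approximation for moderate $d$. Two questions remain open here. One is whether a sampler as explicit as Algorithm 1 can reach the sharp constant. The other is to determine the radius when the marginals become sparse as $d$ grows, as in Remark 8.
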